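# A Short Proof of Almost Sure Asymptotic Normality for the Subsampling Least Squares Estimator

Claude

*Autonomous unpublished manuscript*

A Preprint

**Abstract**

Zhang, Tan and Peng stated conditions under which the subsampling least squares estimator in a fixed-design linear model is asymptotically normal along almost all sample paths. We give a short proof based on one mean square comparison between a sampled residual and a sampled error. It assumes their design, fourth moment and Lindeberg conditions and a nondegenerate score covariance. It needs no law of the iterated logarithm, no expansion of an inverse matrix, and only two moments of the errors. One of their hypotheses is printed as $O(1)$ but used as $o(1)$. The $o(1)$ version of their theorem follows at once, with two assumptions removed. We also prove the $O(1)$ version for nonrandom sampling distributions with subsample size at most $n$, for distributions truncated from below, and for designs with bounded third moments. An example shows that this version is false for unrestricted data-dependent distributions.

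**Keywords** Asymptotic normality; Least squares estimator; Lindeberg condition; Subsampling

## 1 Introduction

Consider the linear model

$$y_i=\mathbf x_i^\top\boldsymbol\beta+\varepsilon_i,\qquad i=1,\dots,n,$$

where $\mathbf x_1,\mathbf x_2,\dots$ are nonrandom vectors of fixed dimension $p$, and the errors are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$. Suppose that $\mathbf X=(\mathbf x_1,\dots,\mathbf x_n)^\top$ has rank $p$. Write $\hat{\boldsymbol\beta}_{\rm ols}$ for the least squares estimator (LSE) and $\hat\varepsilon_i=y_i-\mathbf x_i^\top\hat{\boldsymbol\beta}_{\rm ols}$ for its residuals.

Let $\boldsymbol\pi=(\pi_1,\dots,\pi_n)$ be positive probabilities, which depend on $n$ and may depend on the data. Given the data, draw indices $K_1,\dots,K_r$ independently from $\boldsymbol\pi$. The subsampling estimator $\hat{\boldsymbol\beta}_r^*$ is any solution of the weighted normal equations

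$$\sum_{j=1}^r\frac{\mathbf x_{K_j}\big(y_{K_j}-\mathbf x_{K_j}^\top\hat{\boldsymbol\beta}_r^*\big)}{\pi_{K_j}}=0. \tag{1}$$

Zhu, *et al.* (2015)[11] obtained its conditional asymptotic normality in probability under Lyapunov-type conditions, and Ma, *et al.* (2020)[5] obtained the conditional limit for fixed $n$. Results in probability for other models are in Wang, *et al.* (2018)[7] and Wang, *et al.* (2022)[8]. Our subject is Theorem 1 of Zhang, *et al.* (2023)[10], which asserts the normal limit almost surely under a Lindeberg condition.

The only proof of that theorem known to us is the original one. It expands the inverse of a multinomially weighted Gram matrix and bounds the remainder. It then shows that $\max_i|\hat\varepsilon_i-\varepsilon_i|\to0$ a.s., by a law of the iterated logarithm of Lai and Wei for double arrays, and uses this to expand the covariance matrix and check the Lindeberg condition. The uniform approximation requires a growth condition on the covariates and more than two error moments.

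We observe that the residuals need only be close to the errors in mean square under a single draw from $\boldsymbol\pi$. The moment condition that controls the Gram matrix gives this as soon as the LSE is strongly consistent, with no rate. This one estimate transfers both the Lindeberg condition and the lower bound on the variance from the errors to the residuals. The normal equations then finish the proof without a remainder term.

The ingredients are classical. Freedman (1981)[2] worked with the exact normal equations and compared residuals with errors in mean square in his study of the bootstrap. White (1980)[9] used fourth moments of the covariates to replace errors by residuals in a covariance estimate. The closing combination of a variance bound with the Lindeberg–Feller and Slutsky theorems is standard, see [7] and, for i.i.d. random weights, Hamadou, *et al.* (2026)[3]. Our contribution is to show that these tools suffice for the almost sure theorem, and to clarify its hypothesis (M1). Read literally and for all data-dependent $\boldsymbol\pi$, that hypothesis is too weak (Example 1).

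Section 2 contains the conditions and the results. Section 3 gives the complete proof of the theorem in the form for which [10] argues. Sections 4 and 5 concern only the literal reading of (M1).

## 2 Almost sure asymptotic normality

Throughout, $n\to\infty$ and $r=r_n\to\infty$. We write $\mathrm P^*$ and $\mathrm E^*$ for probability and expectation given the data, and $\|\cdot\|$ for the Euclidean or Frobenius norm.

### 2.1 The conditions

Let $\boldsymbol\eta_{n,i}=\mathbf x_i\varepsilon_i/(n\pi_i)$, and let

$$\Gamma_n=\frac1n\sum_{i=1}^n\mathbf x_i\mathbf x_i^\top,\qquad \mathbf L_n=\frac1{n^2}\sum_{i=1}^n\frac{\mathbf x_i\mathbf x_i^\top}{\pi_i},\qquad \mathbf Q_n=\frac1{n^2}\sum_{i=1}^n\frac{\mathbf x_i\mathbf x_i^\top\varepsilon_i^2}{\pi_i}.$$

In this notation, the conditions of [10] are the following.

(M1) $\mathbf Q_n-\sigma^2\mathbf L_n=O(1)$ a.s.

(M2) $\Gamma_n\to\Gamma$ for a positive definite matrix $\Gamma$.

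(M3) $n^{-2}\sum_{i=1}^n\|\mathbf x_i\|^4/\pi_i=O(1)$ a.s.

(M4) The eigenvalues of $\mathbf L_n$ lie a.s. in a fixed interval $[b_1,b_2]\subset(0,\infty)$.

(M5) For every $t>0$, $\ \sum_{i=1}^n\pi_i\|\boldsymbol\eta_{n,i}\|^2\,\mathbf 1[\|\boldsymbol\eta_{n,i}\|\ge t\sqrt r]\to0$ a.s.

Theorem 1 of [10] is set in the regime $r\ll n$. It asserts the limit (4) below under (M1)–(M5) and two further assumptions:

$$\max_{i\le n}\|\mathbf x_i\|=o(n^{1/2}\log^{-\varrho}n)\quad\text{for every }\varrho>0, \tag{2}$$

$$\mathrm E|\varepsilon_1|^\rho<\infty\quad\text{for some }\rho>2. \tag{3}$$

Its proof, in the display preceding equation (48) there, uses (M1) in the stronger form

(M1′) $\mathbf Q_n-\sigma^2\mathbf L_n=o(1)$ a.s.

This is also the form delivered by the strong law that [10] proposes for checking (M1). We need only the following immediate consequence of (M1′) and (M4).

(N) $\liminf_n\lambda_{\min}(\mathbf Q_n)>0$ a.s.

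### 2.2 The results

Let $\boldsymbol\Sigma=\boldsymbol\Sigma(\boldsymbol\pi)=(\mathbf X^\top\mathbf X)^{-1}\mathbf X^\top\mathrm{Diag}(\hat\varepsilon_i^2/\pi_i)\mathbf X(\mathbf X^\top\mathbf X)^{-1}$.

**Theorem 1.** *Assume (M2), (M3), (M5) and (N). Then, along almost every sample path, $\boldsymbol\Sigma$ is nonsingular for large $n$ and, under $\mathrm P^*$,*

$$\mathbf T:=\boldsymbol\Sigma^{-1/2}\sqrt r\,(\hat{\boldsymbol\beta}_r^*-\hat{\boldsymbol\beta}_{\rm ols})\Longrightarrow\mathcal N(0,\mathbf I_p). \tag{4}$$

*In particular, (4) holds a.s. for any sampling distribution under (M1′) and (M2)–(M5), without (2) or (3).*

The weaker form (M1) is also of interest, because the summands of $\mathbf Q_n-\sigma^2\mathbf L_n$ need not be centered when $\boldsymbol\pi$ depends on the residuals. In each case below, the theorem of [10] is true as printed, and neither (M1) nor (3) is needed.

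**Proposition 1.** *Assume (M2)–(M5). Then (N) holds, and hence (4) holds a.s., in each of the following cases.*

1. *$\boldsymbol\pi$ is nonrandom, $r\le n$, and (2) holds.*
2. *$\liminf_n\min_{i\le n}n\pi_i>0$ a.s.*
3. *$n^{-1}\sum_{i=1}^n\|\mathbf x_i\|^3=O(1)$.*

**Remark 1.** The uniform distribution, the leverage scores distribution and all others computed from $\mathbf X$ alone are nonrandom. Any distribution $\hat{\boldsymbol\pi}$ truncated to $\pi_i\propto\max(\hat\pi_i,L/n)$ with a fixed $L>0$ falls under case 2, since $n\pi_i\ge L/(1+L)$. This includes the residual-based A-optimal distributions of [10] when so truncated.

Some restriction of this kind is unavoidable.

**Example 1.** Let $p=1$ and $\beta=0$, and let the errors be uniform on $[-1,1]$. Put $x_{k^2}=\sqrt k$ and $x_{k^2+1}=1$ for $k\ge1$, and $x_i=0$ otherwise. For $n\ge3$, let $J$ minimize $|y_i|$ over the indices $i=k^2+1\le n$, $k\ge1$. Let $S=\{i\le n:x_i\ne0\}\setminus\{1,J\}$, set

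$$\pi_1=n^{-7/4},\qquad \pi_J=n^{-2},\qquad \pi_i=1/(4\sqrt n)\quad(i\in S),$$

and divide the remaining mass equally among the indices with $x_i=0$. For any $r\to\infty$ with $r\le n$, conditions (M1)–(M5), (2) and (3) hold. Nevertheless, $\mathbf T\to0$ in $\mathrm P^*$-probability a.s., so (4) fails.

## 3 Proof for asymptotic normality

Besides Slutsky's theorem, we use two textbook results.

*Kolmogorov's strong law* (Chung (2001)[1], Section 5.4). If $Y_i$ are independent and centered with $\sum_i\mathrm EY_i^2/i^2<\infty$, then $n^{-1}\sum_{i\le n}Y_i\to0$ a.s. Hence, for nonrandom vectors or matrices $\mathbf c_i$ and centered i.i.d. $z_i$ of finite variance,

$$\sum_{i\le n}\|\mathbf c_i\|^2=O(n)\quad\text{implies}\quad\frac1n\sum_{i\le n}\mathbf c_iz_i\to0\quad a.s. \tag{5}$$

Indeed, the block $2^k\le i<2^{k+1}$ contributes $O(2^{-k})$ to $\sum_i\|\mathbf c_i\|^2/i^2$.

*The Lindeberg–Feller theorem* (van der Vaart (1998)[6], Proposition 2.27). Call a sequence of random vectors $\boldsymbol\zeta=\boldsymbol\zeta_n$ *Lindeberg* if $\mathrm E(\|\boldsymbol\zeta\|^2\mathbf 1[\|\boldsymbol\zeta\|\ge t\sqrt r])\to0$ for every $t>0$. If, in addition, $\boldsymbol\zeta$ has mean zero and covariance $\mathbf I_p$, then the average $\bar{\boldsymbol\zeta}$ of $r$ independent copies satisfies $\sqrt r\,\bar{\boldsymbol\zeta}\Rightarrow\mathcal N(0,\mathbf I_p)$.

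PROOF (of Theorem 1). By (M2) and (5),

$$\boldsymbol\delta:=\hat{\boldsymbol\beta}_{\rm ols}-\boldsymbol\beta=\Gamma_n^{-1}\frac1n\sum_{i=1}^n\mathbf x_i\varepsilon_i\to0\quad a.s.$$

Fix a sample path on which this, (M3), (M5) and (N) hold. By monotonicity in $t$, one null set serves for all $t$ in (M5). For a single draw $K$ from $\boldsymbol\pi$, set

$$\mathbf A=\frac{\mathbf x_K\mathbf x_K^\top}{n\pi_K},\qquad \boldsymbol\eta=\frac{\mathbf x_K\varepsilon_K}{n\pi_K},\qquad \boldsymbol\xi=\frac{\mathbf x_K\hat\varepsilon_K}{n\pi_K}=\boldsymbol\eta-\mathbf A\boldsymbol\delta .$$

Then $\mathrm E^*\mathbf A=\Gamma_n$, $\ \mathrm E^*\boldsymbol\eta\boldsymbol\eta^\top=\mathbf Q_n$ and $\mathrm E^*\boldsymbol\xi=n^{-1}\sum_i\mathbf x_i\hat\varepsilon_i=0$. With $\mathbf V=\mathrm E^*\boldsymbol\xi\boldsymbol\xi^\top$, we have $\boldsymbol\Sigma=\Gamma_n^{-1}\mathbf V\Gamma_n^{-1}$. Condition (M3) says that $\mathrm E^*\|\mathbf A\|^2=O(1)$, and (M5) says that $\boldsymbol\eta$ is Lindeberg.

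*Step 1: from errors to residuals.* We have

$$\mathrm E^*\|\boldsymbol\xi-\boldsymbol\eta\|^2\le\|\boldsymbol\delta\|^2\,\mathrm E^*\|\mathbf A\|^2\to0. \tag{6}$$

The triangle inequality in $L^2(\mathrm P^*)$ gives $(\mathbf u^\top\mathbf V\mathbf u)^{1/2}\ge(\mathbf u^\top\mathbf Q_n\mathbf u)^{1/2}-o(1)$ uniformly over unit vectors $\mathbf u$. So, by (N), $\mathbf V$ and $\boldsymbol\Sigma$ are eventually nonsingular and $\mathbf V^{-1}=O(1)$. Next, at least one of $\|\boldsymbol\eta\|$ and $\|\boldsymbol\xi-\boldsymbol\eta\|$ is no smaller than $\|\boldsymbol\xi\|/2$, so

$$\|\boldsymbol\xi\|^2\mathbf 1[\|\boldsymbol\xi\|\ge2t\sqrt r]\le4\|\boldsymbol\eta\|^2\mathbf 1[\|\boldsymbol\eta\|\ge t\sqrt r]+4\|\boldsymbol\xi-\boldsymbol\eta\|^2 .$$

By (6), $\boldsymbol\xi$ is therefore Lindeberg. In particular, $\mathrm{Tr}\,\mathbf V\le t^2r+o(1)$ for every $t>0$, whence $\mathrm{Tr}\,\boldsymbol\Sigma=o(r)$ by (M2).

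*Step 2: the normal equations.* Let bars denote averages over the $r$ draws. Equation (1) reads $\bar{\mathbf A}(\hat{\boldsymbol\beta}_r^*-\hat{\boldsymbol\beta}_{\rm ols})=\bar{\boldsymbol\xi}$. With $\mathbf B=\boldsymbol\Sigma^{-1/2}\Gamma_n^{-1}$, this becomes

$$(\mathbf B\bar{\mathbf A}\boldsymbol\Sigma^{1/2})\,\mathbf T=\sqrt r\,\mathbf B\bar{\boldsymbol\xi}. \tag{7}$$

Here $\mathbf B\mathbf V\mathbf B^\top=\mathbf I_p$ and $\|\mathbf B\|^2=\mathrm{Tr}\,\mathbf V^{-1}=O(1)$. Thus $\mathbf B\boldsymbol\xi$ is centered, has covariance $\mathbf I_p$ and is Lindeberg, so the right side of (7) converges in law to $\mathcal N(0,\mathbf I_p)$. The matrix on the left is an average of $r$ i.i.d. matrices with mean $\mathbf I_p$, so

$$\mathrm E^*\|\mathbf B\bar{\mathbf A}\boldsymbol\Sigma^{1/2}-\mathbf I_p\|^2\le\frac{\mathrm{Tr}\,\boldsymbol\Sigma}{r}\,\|\mathbf B\|^2\,\mathrm E^*\|\mathbf A\|^2\to0 .$$

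It is therefore invertible with $\mathrm P^*$-probability tending to one, and Slutsky's theorem gives (4). □

## 4 Proof for nondegeneracy

PROOF (of Proposition 1). *Case 1.* We use the following form of Theorem 2 of Hoeffding (1963)[4]: for independent $z_i\in[0,1]$, constants $a_i$ and $t>0$,

$$\mathrm P\Big(\Big|\sum_ia_i(z_i-\mathrm Ez_i)\Big|>t\Big)\le2\exp\Big(-2t^2\Big/\sum_ia_i^2\Big).$$

Let $\mathbf M_i=\mathbf x_i\mathbf x_i^\top/(n^2\pi_i)$ and $m_i=\|\mathbf M_i\|$. These are nonrandom, and $\sum_im_i=\mathrm{Tr}\,\mathbf L_n\le pb_2$. Choose $c>0$ with $q=\mathrm P(|\varepsilon_1|\ge c)>0$, and put

$$z_i=\mathbf 1[|\varepsilon_i|\ge c],\qquad D=\{i\le n:\|\mathbf x_i\|/(n\pi_i)\ge\sqrt n\}.$$

If $i\in D$ and $z_i=1$, then $\|\boldsymbol\eta_{n,i}\|\ge c\sqrt r$ and $\pi_i\|\boldsymbol\eta_{n,i}\|^2\ge c^2m_i$. Hence (M5) gives $\sum_{i\in D}m_iz_i\to0$ a.s. Taking expectations, bounded convergence gives $\sum_{i\in D}m_i\to0$.

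For $i\notin D$, (2) gives $m_i\le\|\mathbf x_i\|/\sqrt n=o(1/\log n)$ uniformly, so that $\sum_{i\notin D}m_i^2=o(1/\log n)$. Hoeffding's bound for each entry of $\sum_{i\notin D}\mathbf M_i(z_i-q)$ is then summable in $n$. By the Borel–Cantelli lemma, this matrix tends to zero a.s. Combining the two ranges of $i$, we get, in the positive semidefinite order,

$$\mathbf Q_n\succeq c^2\sum_{i=1}^n\mathbf M_iz_i=c^2q\,\mathbf L_n+o(1)\quad a.s.$$

Now (M4) gives (N).

*Cases 2 and 3.* Omit the terms with $\mathbf x_i=0$ from the sums below. For a unit vector $\mathbf u$, put $g_n(\mathbf u)=n^{-1}\sum_i(\mathbf u^\top\mathbf x_i)^2/\|\mathbf x_i\|$. Almost surely and uniformly in $\mathbf u$,

$$(\mathbf u^\top\mathbf Q_n\mathbf u)^{1/2}\ge\mathrm E^*|\mathbf u^\top\boldsymbol\eta|\ge\frac1n\sum_i\frac{(\mathbf u^\top\mathbf x_i)^2}{\|\mathbf x_i\|}|\varepsilon_i|=g_n(\mathbf u)\,\mathrm E|\varepsilon_1|+o(1).$$

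The last step is (5) with $\mathbf c_i=\mathbf x_i\mathbf x_i^\top/\|\mathbf x_i\|$ and $z_i=|\varepsilon_i|-\mathrm E|\varepsilon_1|$. It remains to bound $g_n$ away from zero. For any weights $0\le v_i\le C/n$, the Cauchy–Schwarz inequality gives

$$\Big(\sum_iv_i(\mathbf u^\top\mathbf x_i)^2\Big)^2\le C\,g_n(\mathbf u)\sum_iv_i\|\mathbf x_i\|^3 .$$

In case 2, take $v_i=1/(n^2\pi_i)$, with $C$ depending on the sample path. The left side is at least $b_1^2$. The last sum is bounded by (M3) and (M4), as $\|\mathbf x\|^3\le\|\mathbf x\|^2+\|\mathbf x\|^4$.

In case 3, take $v_i=1/n$. The left side is at least $\lambda_{\min}^2(\Gamma_n)$, which has a positive limit, and the last sum is bounded by assumption. □

## 5 Proof for the counterexample

PROOF (of the claims in Example 1). At most $2\sqrt n$ of $x_1,\dots,x_n$ are nonzero, and $x_3=0$, so $\boldsymbol\pi$ is a positive probability vector. Also $\Gamma_n\to1/2$ and $\max_{i\le n}x_i\le n^{1/4}$, and the errors are bounded. Thus (M2), (2) and (3) hold.

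The weights $m_i=x_i^2/(n^2\pi_i)$ satisfy

$$m_1=n^{-1/4},\qquad m_J=1,\qquad\sum_{i\in S}m_i=O(n^{-1/2}).$$

Hence $1\le L_n=\sum_im_i=O(1)$ and $\sum_im_ix_i^2=O(1)$ with nonrandom bounds, which are (M4) and (M3). Since $\varepsilon_J\to0$ a.s., we have $Q_n=\sum_im_i\varepsilon_i^2\to0$ a.s. This gives (M1). It also gives (M5), because the sum there is at most $Q_n$.

We now use the notation of Section 3, on a sample path with $\varepsilon_1\ne0$. As $|\delta|\le\sum_ix_i/\sum_ix_i^2=O(n^{-1/4})$, the residuals are uniformly bounded and $\hat\varepsilon_1\to\varepsilon_1$. Therefore $V\ge m_1\hat\varepsilon_1^2\ge n^{-1/4}\varepsilon_1^2/2$ for large $n$.

Let $\xi'=\xi\,\mathbf 1[K\in S]$. Then $\mathrm E^*\xi'=-(\hat\varepsilon_1+\hat\varepsilon_J)/n$, and so

$$\mathrm E^*(\sqrt r\,\bar\xi')^2\le\sum_{i\in S}m_i\hat\varepsilon_i^2+r(\mathrm E^*\xi')^2=O(n^{-1/2})=o(V).$$

Moreover, $\mathrm P^*(\bar\xi\ne\bar\xi')\le r(\pi_1+\pi_J)\to0$. Finally, $\bar A/\Gamma_n\to1$ in $\mathrm P^*$-probability by (M3) and Chebyshev's inequality. It follows that

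$$T=\frac{\Gamma_n}{\bar A}\cdot\frac{\sqrt r\,\bar\xi}{\sqrt V}\to0\quad\text{in }\mathrm P^*\text{-probability}.\qquad\square$$
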